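# Majority Vote Over Fading Channels With Unimodal Symmetric Gradient Noise: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— In federated edge learning (FEEL) based on SignSGD, each device uploads one bit per gradient entry and the base station takes a majority vote. Li, Wang, Zhang, and Wu bounded the convergence rate of this scheme in terms of the bit error rates of links assisted by a reconfigurable intelligent surface (RIS). Their theorem concerns a smooth loss that is bounded below, independent bit errors, and independent, unimodal, symmetric gradient noise of bounded variance. It is meaningful when its leading scaling factor is positive. Their proof relies on Gauss's inequality, a two-case calculation, Hoeffding's comparison theorem, and Cantelli's inequality. We prove the same theorem without these four ingredients. A one-line integral bounds the mean of each transmitted sign. The vote is then viewed as the sign of an unbiased gradient estimate, and one variance calculation gives the rate, with slightly better constants. Under the same assumptions, one further step gives a finite bound whenever some link has bit error rate below one half.**

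***Index Terms*— Federated edge learning, SignSGD, majority vote, bit error rate, unimodal distribution, reconfigurable intelligent surface.**

## I. Introduction

Training a model across wireless devices requires many rounds of gradient uploads. SignSGD with majority vote [2] reduces each upload to one bit per parameter. On a fading channel some of these bits arrive inverted, at a rate that differs from device to device. Li, Wang, Zhang, and Wu [1, Theorem 2] quantified the resulting loss in convergence speed, and used their bound as the objective for allocating sub-bands, power, and RIS phases. This paper gives a short, self-contained proof of that theorem.

### A. State-of-the-Art

The standard analysis is due to Bernstein *et al.* [2]. It bounds the sign error of one device by Gauss's inequality for unimodal distributions [3], [4], treats the two branches of that inequality separately, and passes to the vote by Cantelli's inequality. The method was extended to a mixture of honest and sign-inverting devices in [5], and to over-the-air aggregation in [6]. To handle unequal bit error rates (BERs), [1] adds Hoeffding's comparison between Poisson binomial and binomial distributions [7].

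Single-formula bounds for one device were obtained by Safaryan and Richtárik [8, Lemma 1] and by Mengoli *et al.* [9]. Both are deduced from Gauss's inequality, which also underlies the recent single-device analysis in [10]. Shorter arguments bound the error of the vote by a multiple of the average error of a device [11], [12]. They need no unimodality, but they do not yield the reduction of the noise term by the square root of the number of devices, which is part of the theorem in [1].

### B. Motivations and Contributions

The proofs in [1], [2], [5], [6] estimate the probability of a wrong vote through tail inequalities. We work with means and variances throughout. All results assume the independent bit errors of Section II and Assumptions 1–4 of Section III: a lower bound, smoothness, bounded variance, and unimodal symmetric noise. The contributions are as follows.

- We bound the mean of a transmitted sign directly from the definition of unimodality. One integral replaces both Gauss's inequality and the case analysis that follows it.
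- We rescale the sum of the received signs into an unbiased gradient estimate. Its variance produces both scaling factors of [1, Theorem 2], and proves that theorem whenever its leading factor is positive. Apart from calculus, the only tool is the Cauchy–Schwarz inequality.
- In a supplement that the main proof does not use, we obtain a finite bound as soon as one participating link has BER below $1/2$.

Section II describes the models. Section III states the results, and Section IV compares the argument with earlier ones. Section V concludes, and the appendices contain the complete proofs.

*Notations:* Bold letters denote vectors and matrices, and $x_i$ is the $i$-th entry of $\mathbf x$. Expectation and variance are written $\mathbb E$ and $\mathbb V$, and $Q$ is the standard normal tail function. As in [1], $\operatorname{sign}(0)$ is an independent, uniformly random element of $\{-1,1\}$.

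## II. Learning and Communication Models

This section recalls the part of the system in [1] on which the theorem depends.

### A. Learning Model

A base station (BS) and $K$ devices minimize a differentiable loss $F:\mathbb R^q\to\mathbb R$, starting from a fixed point $\mathbf w^{(0)}$. A fixed set $\mathcal A$ of $K_c\le K$ devices participates. Write $F^{(n)}=F(\mathbf w^{(n)})$ and $\mathbf g^{(n)}=\nabla F(\mathbf w^{(n)})$.

In round $n$, device $k\in\mathcal A$ computes an estimate $\mathbf g_k^{(n)}$ of $\mathbf g^{(n)}$ from a mini-batch of size $n_b$ and transmits its signs. The BS decodes $\bar{\mathbf g}_k^{(n)}\in\{-1,1\}^q$ and broadcasts the vote without error. With learning rate $\eta$, the update is

$$
\mathbf v^{(n)}=\operatorname{sign}\Big(\sum_{k\in\mathcal A}\bar{\mathbf g}_k^{(n)}\Big),\qquad \mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta\,\mathbf v^{(n)}. \tag{1}
$$

### B. Communication Model

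Device $k$ uses binary phase shift keying with power $p_k$ on its own sub-band. Its channel $\mathbf h_k=\mathbf G_k\boldsymbol\Theta\mathbf h_k^r+\mathbf h_k^d$ is the sum of the path reflected by the RIS and the direct path, and stays fixed during training. Under Gaussian receiver noise of power $\sigma_0^2$, maximum likelihood detection has BER

$$
P_k=Q\Big(\sqrt{2p_k\|\mathbf h_k\|^2/\sigma_0^2}\Big)\le\frac12 . \tag{2}
$$

The decoded signs are therefore

$$
\bar g_{k,i}^{(n)}=\epsilon_{k,i}^{(n)}\operatorname{sign}\big(g_{k,i}^{(n)}\big),\qquad \mathbb E\big[\epsilon_{k,i}^{(n)}\big]=\Xi_k:=1-2P_k\in[0,1], \tag{3}
$$

where the factors $\epsilon_{k,i}^{(n)}\in\{-1,1\}$ are independent across devices, and independent of the transmitted signs and of earlier rounds. The proof uses the physical layer only through (3).

We assume that some participating link has $P_k<1/2$, and define

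$$
b=\frac{\sqrt{K_c}}{\sum_{k\in\mathcal A}\Xi_k},\qquad c=\sqrt{b^2-\frac1{K_c}}. \tag{4}
$$

The number $c$ is real because $\sum_{k\in\mathcal A}\Xi_k\le K_c$.

## III. Convergence Rate Analysis

We first state the assumptions and a bound for one device, and then treat the vote and the convergence rate. The symbol $\mathbb E_n$ denotes expectation given all rounds before round $n$.

### A. Assumptions and Preliminaries

*Assumption 1 (Lower bound):* There is a constant $F^*$ with $F(\mathbf w)\ge F^*$ for all $\mathbf w$.

*Assumption 2 (Smoothness):* There is a nonzero vector $\mathbf L$ with non-negative entries such that, for all $\mathbf w,\mathbf w'$,

$$
F(\mathbf w')\le F(\mathbf w)+\nabla F(\mathbf w)^T(\mathbf w'-\mathbf w)+\frac12\sum_{i=1}^qL_i(w_i'-w_i)^2. \tag{5}
$$

*Assumption 3 (Variance bound):* Given the earlier rounds, for each $i$ the errors $g_{k,i}^{(n)}-g_i^{(n)}$, $k\in\mathcal A$, are independent, with mean zero and variance at most $\sigma_i^2/n_b$. We write $\boldsymbol\sigma=[\sigma_1,\dots,\sigma_q]$, with $\sigma_i\ge0$.

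*Assumption 4 (Unimodal, symmetric noise):* Given the earlier rounds, each of these errors is symmetric and unimodal about zero.

These are the hypotheses used in [1]. In particular, $\sigma_i^2$ is the variance bound for one sample, as in [1, Eq. (38)], and the independence conditions are those of [1, Appendix C]. We do not require the devices to share one noise distribution.

Unimodality about zero means that the distribution function is convex on $(-\infty,0)$ and concave on $(0,\infty)$. For a symmetric variable $\xi$, this says that $\mathbb P[|\xi|\le t]$ is concave in $t\ge0$. An atom at zero is allowed.

*Lemma 1:* Let $\xi$ be symmetric and unimodal about zero, with $\mathbb E[\xi^2]\le s^2$. For every $g>0$,

$$
\mathbb E[\operatorname{sign}(g+\xi)]\ge\frac{g}{\sqrt{g^2+3s^2}}. \tag{6}
$$

*Proof:* See Appendix A.

### B. Learning Convergence Analysis

The progress made in a round is governed by the correlation between the gradient and the vote.

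*Lemma 2:* In the model of Section II, under Assumptions 3 and 4, every round $n$ and entry $i$ satisfy

$$
g_i^{(n)}\,\mathbb E_n\big[v_i^{(n)}\big]\ge(1-c)\big|g_i^{(n)}\big|-\frac{\sqrt3\,b\,\sigma_i}{\sqrt{n_b}}. \tag{7}
$$

*Proof:* See Appendix B.

Summing (7) over entries and rounds gives the main theorem of [1], whose scaling factors are

$$
b_{\rm RIS}=b,\qquad a_{\rm RIS}=\frac1{1-b\sqrt{1-\frac{(\sum_{k\in\mathcal A}\Xi_k)^2}{KK_c}}}=\frac1{1-\sqrt{b^2-1/K}}. \tag{8}
$$

*Theorem 1 (Convergence rate over the RIS-assisted channel [1, Theorem 2]):* In the model of Section II, let Assumptions 1–4 hold. Run $N$ rounds with $n_b=N/\gamma$ and $\eta=1/\sqrt{\|\mathbf L\|_1n_b}$, where $\gamma>0$. If the denominator of $a_{\rm RIS}$ is positive, then

$$
\mathbb E\Big[\frac1N\sum_{n=0}^{N-1}\|\mathbf g^{(n)}\|_1\Big]\le\frac{a_{\rm RIS}}{\sqrt N}\left(\sqrt{\frac{\|\mathbf L\|_1}{\gamma}}\Big(F^{(0)}-F^*+\frac\gamma2\Big)+2b_{\rm RIS}\sqrt\gamma\,\|\boldsymbol\sigma\|_1\right). \tag{9}
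$$

More generally, whenever $c<1$, the bound holds with $1/(1-c)$ in place of $a_{\rm RIS}$ and $\sqrt3\,b$ in place of $2b_{\rm RIS}$.

*Proof:* See Appendix C.

*Remark 1:* The positivity condition is implicit in [1], whose proof divides by this denominator and whose Section III-C treats $a_{\rm RIS}$ as positive. If the condition fails, the right side of (9) is negative or undefined. Theorem 1 thus covers every case in which (9) can hold.

*Remark 2:* Error-free links have $b=1/\sqrt{K_c}$ and $c=0$. The last sentence of Theorem 1 then gives the error-free rate [1, Theorem 1], which is quoted there from [2].

### C. Extension to Weak Channels

The positivity condition is a limitation of the bound (9), and the algorithm does not need it. One more step removes it and lowers both factors.

*Proposition 1:* In the model of Section II, let Assumptions 1–4 hold and choose $n_b$ and $\eta$ as in Theorem 1. For every value of $c$, (9) holds with $1+c^2$ in place of $a_{\rm RIS}$ and $\sqrt3\,b/2$ in place of $2b_{\rm RIS}$.

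*Proof:* See Appendix D.

## IV. Comparison With Existing Proofs

Appendices A–C form the whole proof of Theorem 1. The table shows what they replace.

| Step | Proof in [1] | Present proof |
|---|---|---|
| One device | Gauss's inequality (quoted), then a calculation for each of two regimes | The integral (10) |
| Unequal BERs | Hoeffding's comparison theorem (quoted) | Addition of variances in (12) |
| The vote | Cantelli's inequality (quoted), relaxed by $1+x^2\ge2x$ | The pointwise bound (13) |
| Descent | Rewriting in terms of sign errors, then telescoping | Telescoping |

The main simplification is (10), because the step it replaces is common to [1], [2], [5], [6], [9]. Inequality (6) with $4$ in place of $3$ is implicit in [2] and explicit in [9], and (6) itself can be deduced from Gauss's inequality. To our knowledge, the direct proof is new. Comparing a concave distribution function with a straight line is a classical idea that goes back to Gauss [3].

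The quadratic form of (6) matters. The bound $g/(g+\sqrt3s)$ of [8, Lemma 1] would add a term proportional to $gs$ in (12). For $c=0$ and $g\gg s$, the loss in (7) would then have order $\sqrt{gs}$ instead of $s$.

The other steps adapt known ideas. Variances of unlike votes are added in [5]. Randomized signs serve as unbiased estimates up to scale in [8]. Bounding the cost of a wrong sign by an estimation error is standard; see, for example, [13]. Applied to the rescaled vote total, this idea gives in one line the estimate that [2] obtains by relaxing Cantelli's inequality. The telescoping argument is that of [2].

## V. Conclusion

We gave a self-contained proof of the convergence theorem of [1] under its own hypotheses. Concavity bounds the mean of each sign, and this mean determines the variance of the sign. The variance of the rescaled vote total then yields both scaling factors. Independence across devices and unimodal symmetric noise about a common gradient are used throughout, so heterogeneous local objectives are not covered.

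## Appendix A: Proof of Lemma 1

Let $H(t)=\mathbb P[|\xi|\le t]$ and $m=\mathbb E[\operatorname{sign}(g+\xi)]$. Since $H$ is concave and non-negative on $[0,\infty)$, it is continuous for $t>0$, and $H(t)/t$ is non-increasing. Symmetry gives $m=1-2\mathbb P[\xi<-g]=H(g)\in[0,1]$. Hence $H(t)\le mt/g$ for $t\ge g$, and

$$
1-m^2\le1-m^3=\int_g^\infty3H(t)^2\,dH(t)\le\frac{3m^2}{g^2}\int_g^\infty t^2\,dH(t)\le\frac{3m^2s^2}{g^2}. \tag{10}
$$

Solving for $m$ gives (6). ■

## Appendix B: Proof of Lemma 2

Condition on the earlier rounds, and write $g=g_i^{(n)}$, $v=v_i^{(n)}$, and $s=\sigma_i/\sqrt{n_b}$. The claim is trivial for $g=0$ and is unchanged when all signs are reversed, so let $g>0$.

Let $S=\sum_{k\in\mathcal A}\bar g_{k,i}^{(n)}$, let $\mu_k$ be the mean of its $k$-th term, and put $\mu=\sum_k\mu_k$. By (3) and Lemma 1,

$$
\mu\ge\frac{g\sum_k\Xi_k}{\sqrt{g^2+3s^2}}>0,\qquad\text{so}\qquad\frac{K_c\,g^2}{\mu^2}\le b^2(g^2+3s^2). \tag{11}
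$$

The variable $\hat g=gS/\mu$ has mean $g$. The terms of $S$ are independent and take values $\pm1$, and $\sum_k\mu_k^2\ge\mu^2/K_c$ by Cauchy–Schwarz. Together with (11) and (4), this gives

$$
\mathbb V[\hat g]=\frac{g^2}{\mu^2}\sum_k(1-\mu_k^2)\le\frac{K_c\,g^2}{\mu^2}-\frac{g^2}{K_c}\le c^2g^2+3b^2s^2. \tag{12}
$$

Since $\hat g$ is a positive multiple of $S$, we have $v\hat g=|\hat g|$, even when the vote is tied. Therefore

$$
gv=|\hat g|-v(\hat g-g)\ge\hat g-|\hat g-g|. \tag{13}
$$

Taking expectations and using Cauchy–Schwarz and (12), we get $g\,\mathbb E[v]\ge g-\sqrt{\mathbb V[\hat g]}\ge g-cg-\sqrt3\,bs$. ■

## Appendix C: Proof of Theorem 1

Each iterate takes finitely many values, so all expectations below are finite. By (1) and (5),

$$
\eta\,(\mathbf g^{(n)})^T\mathbf v^{(n)}\le F^{(n)}-F^{(n+1)}+\frac{\eta^2}{2}\|\mathbf L\|_1 .
$$

Take expectations, apply Lemma 2 to each entry, and average over $0\le n<N$. Since $F^{(N)}\ge F^*$,

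$$
(1-c)\,\mathbb E\Big[\frac1N\sum_{n=0}^{N-1}\|\mathbf g^{(n)}\|_1\Big]\le\frac{F^{(0)}-F^*}{\eta N}+\frac{\eta\|\mathbf L\|_1}2+\frac{\sqrt3\,b\,\|\boldsymbol\sigma\|_1}{\sqrt{n_b}}. \tag{14}
$$

For the stated $\eta$ and $n_b$, the right side equals

$$
\frac1{\sqrt N}\left(\sqrt{\frac{\|\mathbf L\|_1}{\gamma}}\Big(F^{(0)}-F^*+\frac\gamma2\Big)+\sqrt3\,b\sqrt\gamma\,\|\boldsymbol\sigma\|_1\right).
$$

This proves the assertion for $c<1$. Finally, $K_c\le K$ gives $1-c\ge1-\sqrt{b^2-1/K}$. If the latter is positive, then $c<1$ and $1/(1-c)\le a_{\rm RIS}$, and (9) follows because $\sqrt3<2$. ■

## Appendix D: Proof of Proposition 1

Keep the notation of Appendix B, with $g>0$. Since $\mu_k\in[0,1]$, the decoded signs have the following standard representation. Independently for each $k$, the $k$-th sign is forced to $+1$ with probability $\mu_k$, and is otherwise a fair sign.

Given the forced set, of size $r$, we have $S=r+T$, where $T$ is a sum of independent fair signs. For an integer $j>0$, the numbers $j-r$ and $-j-r$ have the same parity, and the first is at least as close to zero. Binomial coefficients decrease away from the center, so $\mathbb P[T=j-r]\ge\mathbb P[T=-j-r]$. Averaging over the forced set gives $d_j:=\mathbb P[S=j]-\mathbb P[S=-j]\ge0$.

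Ties are broken fairly, so $\mathbb E[v]=\sum_{j>0}d_j$. By Cauchy–Schwarz,

$$
\mu^2=\Big(\sum_{j>0}j\,d_j\Big)^2\le\Big(\sum_{j>0}d_j\Big)\Big(\sum_{j>0}j^2d_j\Big)\le\mathbb E[v]\,\mathbb E[S^2].
$$

Put $y=\sqrt3\,bs$. Using (12) and then $2gy\le g^2+y^2$, we obtain

$$
g\,\mathbb E[v]\ge\frac{g^3}{\mathbb E[\hat g^2]}\ge\frac{g^3}{(1+c^2)(g^2+y^2)}\ge\frac{g-y/2}{1+c^2}\ge\frac{|g|}{1+c^2}-\frac y2. \tag{15}
$$

The inequality between the two ends of (15) also holds for $g\le0$, as in Appendix B. Using it in place of Lemma 2 in Appendix C proves the proposition. ■
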